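# Fair Sponsored Search Auctions for Advertisers with Unfair Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Individually fair ad auctions divide the work between an auditor, who checks that each advertiser bids similarly on similar users, and a platform that never sees the similarity metric. The known welfare guarantees for this design assume that advertisers' true values would already pass the audit. We remove this assumption and compare equilibrium welfare with that of the best fair allocation. Proportional and inverse proportional allocation can then lose a factor linear in the number $k$ of advertisers.

For advertisers who share one metric and have arbitrary additive values, we give a metric-oblivious auction that satisfies multiple-task fairness on all audited bids. It obtains at least $1/2$ of the optimal fair welfare in every pure Nash equilibrium, $(1-1/e)/2$ in every Bayes–Nash equilibrium with independent values, and $1/4$ in every coarse correlated equilibrium.

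If fairness must hold for every set of at most $s$ advertisers, the best Bayes–Nash guarantee among all metric-oblivious mechanisms with finite-dimensional bids is $\Theta(1/\min\{s,\sqrt k\})$, in the worst case over user populations of any size. In particular, total variation fairness costs a factor $\Theta(\sqrt k)$. When categories have different metrics, every pure equilibrium of our auction is still multiple-task fair and obtains at least half of the fair optimum.

## 1 Introduction

Competition between advertisers can cause equally qualified users to see very different ads. Chawla, Ilvento and Jagadeesan [CIJ20] proposed a division of responsibility to prevent this. An auditor holds a similarity metric on users and checks each advertiser's bids against it. The platform does not know the metric, but promises that fair bids lead to fair allocations. Their work and its successors [CJ22, CRS22] show how to keep this promise while collecting a large share of the bid value.

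These are guarantees about welfare when advertisers can bid their values, that is, when the values themselves are fair. An audit matters most in the opposite case. Suppose that Alice and Bob are equally qualified for a job, but an employer's prediction model values Bob ten times as much. The employer is not allowed to bid these values. It must choose some other bid, weighing what it gains on Bob against what it spends on Alice and on everyone who resembles her. The sum of the winning bids no longer tells us whether ads reach the right users. How to incentivize and audit fair bidding is the first open problem in [CIJ20].

When values are arbitrary and advertisers are strategic, can a platform that does not know the metric compete with a fair planner who knows everything? Does the answer depend on the notion of fairness?

### Our Contributions

**Model and definitions.** We keep the auditor and the metric-oblivious platform, and allow arbitrary nonnegative additive values. We call an allocation *$s$-fair* if similar users see every set of at most $s$ advertisers with similar probability. With $k$ advertisers, $s=1$ is multiple-task fairness [DI19] and $s=k$ is total variation fairness [CIJ20]. Our benchmark is the best $s$-fair allocation. Against it, proportional allocation [CIJ20] and inverse proportional allocation [CJ22] with any fixed parameter guarantee only an $O(1/k)$ fraction. Showing a uniformly random ad already guarantees $1/k$.

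**A fair auction with constant welfare loss.** In our *toll auction*, each advertiser submits two numbers per user. The *request* is a share of the user's attention. It is audited, and the allocation depends on requests alone. The *toll* is a price charged to the other advertisers. It is not audited, and it affects only payments. Prices can therefore vary sharply between similar users while allocations cannot.

With one common metric, the auction is multiple-task fair on every audited profile, whether or not it is an equilibrium. It obtains at least the following fractions of the fair optimum (Theorem 4.7):

| Solution concept | Fraction |
|---|---|
| Pure Nash equilibrium | $1/2$ |
| Bayes–Nash equilibrium, independent values | $(1-1/e)/2$ |
| Coarse correlated equilibrium, fixed values | $1/4$ |

These constants do not depend on the metric or on the numbers of users and advertisers. We make no assumption against overbidding. The constant $1/2$ is optimal as $k\to\infty$ among auctions that treat each user separately and audit real-valued bids coordinate by coordinate (Proposition 4.5).

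**The exact cost of protecting sets of ads.** For general $s$, the toll auction loses an additional factor $\min\{s,\sqrt{2k}\}$. We prove that this order of loss is necessary with independent private values and sufficiently many users (Theorem 4.3). The bound covers every metric-oblivious mechanism with finite-dimensional audited bids. It holds even if the advertisers follow cooperative strategies, the platform works offline, and the platform is told all of the values.

**Multiple categories.** When categories have different metrics, we obtain fairness in equilibrium (Theorem 5.2). Every pure Nash equilibrium is multiple-task fair and obtains at least half of the fair optimum, however many categories there are. With independent private values and $n$ users, a variant loses a factor $O(\log n/\log\log n)$ and is fair with high probability in every Bayes–Nash equilibrium.

### Outline for the rest of the paper

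Section 2 reviews earlier work and Section 3 gives the model. Section 4 treats a single category and Section 5 treats several. Section 6 lists open questions. Proofs appear in the Appendix.

## 2 Related Work

Individual fairness is due to Dwork et al. [DHPRZ12]. Dwork and Ilvento [DI19] showed that it need not survive competition between advertisers.

The closest works to ours are [CIJ20], [CJ22] and [CRS22]. The first introduces bid ratio constraints and shows that proportional allocation is total variation fair. The second obtains a constant fraction of the unfair optimum under multiple-task fairness, and also studies fairness for collections of sets. The third extends both mechanisms to position auctions with separable click-through rates. Epasto et al. [EMMZ20] show that for soft-max functions, stability in total variation costs a factor $\Theta(\log k)$ in the Lipschitz constant. All of these works measure performance against the numbers that the mechanism receives. To our knowledge, no earlier work gives an equilibrium welfare guarantee for audited, metric-oblivious auctions when the true values fail the audit.

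Other works place the fairness constraint inside the allocator's own optimization problem [CMV19, KKRY20, EFLM26]. The allocator then needs to know the constraint. Nasr and Tschantz [NT20] study bidding strategies for an advertiser under group parity constraints.

Several of our ingredients are classical:

- A player who is rewarded for pricing excess demand appears in Arrow and Debreu [AD54].
- Agents set one another's prices in the complete-information mechanisms of Hurwicz [H79] and Varian [V94].
- Our rationing rule is Euclidean projection onto a scaled simplex, as in sparsemax [MA16].
- The equilibrium analysis uses the smoothness method [R15, ST13]. The factor $1-1/e$ arises as it does in contention resolution [CVZ14].

What we add is the separation of audited quantities from unaudited prices, the use of tolls as insurance against fair rationing, and the matching impossibility theorem.

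## 3 Advertising and Fairness Models

There is a set $U$ of $n$ users with a pseudometric $d:U\times U\to[0,1]$, and there are $k\ge2$ advertisers. Advertiser $i$ has a value $v^i_u\ge0$ for user $u$. We assume no relation between $v$ and $d$. An allocation gives each user probabilities $p^i_u\ge0$ with $\sum_i p^i_u\le1$. We write $p_u(S)=\sum_{i\in S}p_u^i$ and

$$\mathrm{Welfare}(p)=\sum_{u\in U}\sum_{i\in[k]}v_u^ip_u^i .$$

### 3.1 Fairness of allocation

**Definition 3.1 ($s$-Fairness).** For an integer $1\le s\le k$, an allocation is *$s$-fair* for $d$ if $|p_u(S)-p_{u'}(S)|\le d(u,u')$ for all users $u,u'$ and all $S\subseteq[k]$ with $|S|\le s$.

Let $\text{Fair-OPT}_s$ be the largest welfare of an $s$-fair allocation. It is nonincreasing in $s$. The unfair optimum is not a useful benchmark for arbitrary values. If $k$ users are at distance zero and advertiser $i$ has value $1$ for user $i$ only, every fair allocation loses a factor $k$ against it.

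### 3.2 Audits and equilibria

A *bid space* is a set $\Sigma$ with a pseudometric $\rho$. For each user $u$, advertiser $i$ submits a bid $b^i_u\in\Sigma$ and an arbitrary unaudited message. Its bids *pass the audit for $d$* if

$$\rho(b_u^i,b_{u'}^i)\le d(u,u')\qquad\text{for all }u,u'\in U.$$

The bid ratio constraint $b^i_u/b^i_{u'}\le\big(\frac{1+d}{1-d}\big)^{1/l}$ of [CIJ20] corresponds to $\rho(b,b')=\tanh\big(\frac l2|\ln(b/b')|\big)$. The constraint of [CJ22] corresponds to $\rho(b,b')=1-e^{-2l|\ln(b/b')|}$. In both cases $\rho(0,b)=1$ for $b>0$.

**Definition 3.2 (Fair Metric-Oblivious Mechanism).** A *metric-oblivious mechanism* maps the submissions on all users to an allocation and payments, without receiving $d$. It is *$s$-fair* if, for every $(U,d)$ and every profile that passes the audit for $d$, its allocation is $s$-fair for $d$. It is *history-oblivious* if the outcome at each user is a fixed function of the submissions at that user.

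Without a limit on the bid space, a single bid could list the user's distances to everyone else and so reveal the metric. Our main impossibility result uses the following limit.

**Definition 3.3 (Finite-Dimensional Bids).** A bid space is *finite-dimensional* if for each $\eta>0$ there is an integer $K(\eta)$ such that every subset of diameter at most $1/2$ can be partitioned into at most $K(\eta)$ sets of diameter at most $\eta$.

This includes both ratio constraints above and every subset of a finite-dimensional normed space. The dimension may depend on $k$.

Each advertiser knows $(U,d)$ and its own values, and must pass the audit. Its utility is $\sum_u v_u^ip_u^i$ minus its payment. We use three solution concepts, and consider only profiles in which the submitted numbers have finite expectations.

- A *pure Nash equilibrium*, for fixed values, is a deterministic profile from which no advertiser gains by deviating.
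- An *$\varepsilon$-coarse correlated equilibrium*, for fixed values, is a distribution over profiles in which no advertiser gains more than $\varepsilon$ in expectation by switching to a fixed submission. The empirical play of learners with average regret at most $\varepsilon$ is an example.
- In a *Bayes–Nash equilibrium*, the vectors $v^1,\dots,v^k$ are drawn independently from finitely supported distributions known to the advertisers. Each advertiser sees its own vector and plays a best response, randomizing privately. One advertiser's values may be arbitrarily correlated across users.

## 4 Intra-category fairness

In this section all advertisers are audited against the same metric. Section 4.1 shows why the existing auctions fail. Section 4.2 bounds what any mechanism can achieve, and Section 4.3 matches these bounds.

### 4.1 Fairness in bids

The first example shows that proportional allocation cannot express good fair allocations.

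**Example 4.1.** Take $k$ users at mutual distance $1/2$. Advertiser $i$ has value $1$ for user $i$ and $0$ for the others. Showing ad $i$ to user $i$ with probability $1/2$ is total variation fair and has welfare $k/2$.

Proportional allocation sets $p_u^i\propto(b_u^i)^l$. Its audit keeps $(b_u^i)^l$ within a factor $3$ across users, so $p_i^i\le9p_1^i$. Its welfare is therefore at most $9$, for every $l$ and all audited bids.

The second example shows a failure of incentives.

**Example 4.2.** Inverse proportional allocation sets $p^i_u=(1-t/(b_u^i)^l)_+$, with $t$ chosen to make the sum $1$, and charges Myerson payments [CJ22]. Let $F$ be the bid ratio allowed at distance $1/2$, and let $\kappa=2^{-1/l}$.

Take $H\ge kF$ ordinary users at mutual distance $0$, and $k-2\ge1$ special users. All remaining distances are $1/2$. Two incumbents value ordinary users at $1$ and special users at $F$. Each of $k-2$ entrants values only its own special user, at $\kappa H$.

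Let the incumbents bid their values, which passes the audit and is a dominant strategy, and let the entrants bid zero. Suppose an entrant deviates and wins its special user with probability $a$. The audit then forces it to win each ordinary user with probability at least $a$. It wins nothing there with a bid below $\kappa$, so it pays at least $\kappa Ha$ and gains nothing.

The profile is thus a pure Nash equilibrium. Its welfare is at most $2H$, while $\text{Fair-OPT}_k\ge(k-2)\kappa H/2$.

In Example 4.2, a single number says both how much an advertiser wants and what it will pay. Our auction separates these roles.

### 4.2 Upper bounds on the welfare of fair mechanisms

**Theorem 4.3.** *Fix $k$, $s$ and a finite-dimensional bid space, and let $N=\lfloor\min\{s,\sqrt k\}\rfloor$. There are a finite $(U,d)$ and independent distributions of values in $\{0,1\}^U$ with the following property. Suppose each advertiser's bids pass the audit and depend only on its own values and on randomness, possibly shared, that is independent of all values. Then every $s$-fair metric-oblivious mechanism with this bid space satisfies*

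$$\mathbb E[\mathrm{Welfare}]\le\frac{14}{N}\,\mathbb E[\text{Fair-OPT}_s].$$

The theorem assumes nothing about payments or equilibrium, and the unaudited messages may reveal all values. The number of users in the instance is at least exponential in $k$.

In the proof, each user has $k$ features, and advertiser $i$ privately knows which values of feature $i$ it likes. We resample the features one at a time. When we resample feature $i$, we do so in a way that leaves all other advertisers' bids almost unchanged. This gives advertiser $i$ an essentially fresh draw, since the others do not know what it likes. After $k$ steps the interested advertisers are different, but each bid has moved appreciably only once. The platform must therefore treat the first and last users almost alike.

A polynomial loss remains when the advertisers know one another's values.

**Proposition 4.4.** *Let $k$ be a perfect cube, and let bids lie in $\mathbb R^m$ with the maximum norm. There is an instance with fixed values on which every total variation fair metric-oblivious mechanism, on every audited profile, has welfare at most $\big(1+\sqrt{\ln(2km)}\big)k^{-1/3}\cdot\text{Fair-OPT}_k$.*

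For multiple-task fairness, the corresponding obstruction is only a constant.

**Proposition 4.5.** *Let the bid space be a product of real intervals with the maximum norm. There is an instance with fixed values on which every $1$-fair mechanism that is metric-oblivious and history-oblivious, on every audited profile, has welfare at most $(\frac12+\frac1k)\,\text{Fair-OPT}_1$.*

### 4.3 The toll auction

Let $\sigma=\min\{s,\sqrt{2k}\}$. Set $\tau=0$ if $s\le\sqrt{2k}$, and $\tau=2/\sigma$ otherwise. For multiple-task fairness, $\sigma=1$ and $\tau=0$.

**Mechanism 1 (Toll Auction).** For each user $u$, advertiser $i$ submits a request $r_u^i\in[0,1]$ and a toll $z_u^i\ge0$. The audit checks only that $|r_u^i-r_{u'}^i|\le d(u,u')$. Write

$$R_u^{-i}=\sum_{j\ne i}r_u^j,\qquad Z_u^{-i}=\sum_{j\ne i}z_u^j,\qquad Z_u=\sum_jz_u^j .$$

1. *Ration.* Let $t_u$ be the least $t\ge0$ with $\sum_i(r_u^i-t)_+\le2$, and set $y_u^i=(r_u^i-t_u)_+$.
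2. *Allocate.* Set $p_u^i=\max\{y_u^i,\tau\}/(2\sigma)$.
3. *Charge.* Advertiser $i$ pays $r_u^iZ_u^{-i}+z_u^i(1-R_u^{-i})$.

In words, an advertiser pays $z_u^i$ to the platform for the right to charge its rivals $z_u^i$ per unit that they request. The payments between advertisers cancel, so the platform receives exactly $Z_u\ge0$. The auction is metric-oblivious, history-oblivious and symmetric, and it uses no prior.

Two dangers have to be controlled. An advertiser might block its rivals with a high toll, but it must pay for that toll when they stay away. An advertiser might also be crowded out by its rivals' requests, but then its toll earns more. The next lemma shows that a suitable toll cancels this second risk.

**Lemma 4.6 (Insurance).** *Let $x^i\in[0,1]^U$ pass the audit. If advertiser $i$ requests $x^i_u$ and sets the toll $v_u^ix_u^i/(4\sigma)$ at each user, then against any submissions of the others its utility is at least*

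$$\frac1{4\sigma}\sum_uv_u^ix_u^i-\sum_ux_u^iZ_u^{-i}.$$

**Theorem 4.7.** *Mechanism 1 is $s$-fair. For every $(U,d)$ and all nonnegative values, the following hold.*

1. *Every pure Nash equilibrium has welfare at least $\frac1{2\sigma}\text{Fair-OPT}_1$.*
2. *Every Bayes–Nash equilibrium with independent values has expected welfare at least $\frac{1-1/e}{2\sigma}\,\mathbb E[\text{Fair-OPT}_1]$.*
3. *Every $\varepsilon$-coarse correlated equilibrium has expected welfare at least $\frac1{4\sigma}\text{Fair-OPT}_1-k\varepsilon$.*
4. *A Bayes–Nash equilibrium exists for all independent, finitely supported value distributions. For fixed values and $s\le\sqrt{2k}$, a pure Nash equilibrium exists.*

Since $\text{Fair-OPT}_1\ge\text{Fair-OPT}_s$, Theorems 4.3 and 4.7 together give our main result.

**Corollary 4.8.** *Among $s$-fair metric-oblivious mechanisms with finite-dimensional bids, the best fraction of $\mathbb E[\text{Fair-OPT}_s]$ that can be guaranteed in Bayes–Nash equilibrium, over all finite $(U,d)$ and all independent value distributions, is*

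$$\Theta\!\left(\frac1{\min\{s,\sqrt k\}}\right).$$

*This holds whether a mechanism is judged by its best equilibrium or by its worst.*

### 4.4 Discussion

*Participation.* An advertiser that submits zeros pays nothing, so expected utilities are nonnegative in every exact equilibrium. A realized utility can be negative when the other advertisers' submissions are random.

*Multiple slots.* For $s=1$, Theorem 4.7 extends to several slots with arbitrary values for each advertiser, user and slot. In particular, click-through rates need not be separable. Run the auction on each slot, and require an advertiser's requests at one user to sum to at most $1$. Since $p\le r/2$, the outcome is a fractional matching of ads to slots, and hence a lottery over matchings. It is fair for each pair of an ad and a slot. The extra restriction is linear and holds for every deviation used in the proof, so the constants are unchanged against the best matching allocation that is fair in this sense.

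## 5 Inter-category fairness

Now advertiser $i$ is audited against the metric $d^i$ of its own category. Multiple-task fairness requires $|p_u^i-p_{u'}^i|\le d^i(u,u')$. In this section Fair-OPT denotes the best welfare under these constraints.

The jack-of-all-trades example of [CIJ20] limits what can be guaranteed on all audited bids, even when no such user is in the population.

**Proposition 5.1.** *Suppose there are $c$ categories with one advertiser each. There is an instance on which every metric-oblivious, history-oblivious mechanism that is multiple-task fair on all audited profiles has welfare at most $\text{Fair-OPT}/c$.*

We therefore ask for fairness in equilibrium. In the toll auction, one advertiser affects another's allocation only when a user is *rationed*, meaning $t_u>0$. Equilibrium tolls make this rare.

**Mechanism 2 (Toll Auction with Capacity $C\ge2$).** Replace $2$ by $C$ in the rationing step of Mechanism 1, allocate $p_u^i=y_u^i/C$, and keep the same payments.

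**Theorem 5.2.** *For any metrics $d^1,\dots,d^k$, Mechanism 2 satisfies all multiple-task fairness constraints between users who are not rationed. Moreover:*

1. *For fixed values and $C=2$, pure Nash equilibria exist. Each of them rations no user, is multiple-task fair, and has welfare at least $\frac12\text{Fair-OPT}$.*
2. *For independent, finitely supported values, Bayes–Nash equilibria exist. Each has expected welfare at least $\frac{1-1/e}{C}\,\mathbb E[\text{Fair-OPT}]$ and rations any given user with probability at most $\big(\frac e{C-1}\big)^{C-1}$.*

For small $\delta$, a capacity $C=O\big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\big)$ therefore protects any given pair of users with probability $1-\delta$. Replacing $\delta$ by $\delta/n$ protects all pairs at once. Neither bound depends on the number of categories.

## 6 Future work

- *Correlated values.* Our Bayesian guarantee uses independence across advertisers. We do not know whether a constant is possible without it.
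- *Closing the gaps.* We have not determined the best constants for Bayes–Nash and coarse correlated equilibria. For total variation fairness with commonly known values, a gap remains between $k^{-1/2}$ and roughly $k^{-1/3}$.
- *Joint audits.* Theorem 4.3 relies on each advertiser being audited separately. It would be useful to know how little joint auditing suffices for total variation fairness at constant loss.

## A Proofs for Section 4

### A.1 Proofs for Section 4.2

**Lemma A.1.** *On any audited profile, an $s$-fair metric-oblivious mechanism satisfies*

$$|p_u(S)-p_{u'}(S)|\le\max_i\rho(b_u^i,b_{u'}^i)\qquad\text{whenever }|S|\le s.$$

*Proof.* The right side defines a pseudometric $d'\le d\le1$, and the bids pass the audit for $d'$. The mechanism's output does not depend on the metric, so it must be $s$-fair for $d'$. ∎

**Proof of Theorem 4.3.** The claim is trivial for $N=1$, so let $N\ge2$. Put

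$$q=\frac Nk,\qquad \eta=\frac1{kN},\qquad K=K(\eta),\qquad M=k^2K^k.$$

*The instance.* Let $U=[M]^k$ and $d(u,u')=\min\{1,\mathrm{Ham}(u,u')/N\}$, where Ham is Hamming distance. Advertiser $i$ has a private set $T_i\subseteq[M]$, which contains each element independently with probability $q$. Its value for $u$ is $1$ if $u_i\in T_i$ and $0$ otherwise. Write $T=(T_1,\dots,T_k)$ and $L(u)=\{i:u_i\in T_i\}$. For each $u$, the size $|L(u)|$ is binomial with mean $N$ and variance at most $N$.

*The fair optimum.* Give each $i\in L(u)$ probability $1/\max\{N,|L(u)|\}$. Changing one coordinate of $u$ adds or removes at most one member of $L(u)$. This changes the probability of any set of advertisers by at most $1/N$, so the allocation is total variation fair. Its expected welfare per user is

$$1-\frac{\mathbb E(N-|L(u)|)_+}{N}\ge1-\frac1{2\sqrt N}\ge\frac12 .$$

Hence $\mathbb E[\text{Fair-OPT}_s]\ge n/2$.

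*Cells.* Condition on the strategies' randomness, so that $b^j$ is a function of $T_j$. An *$i$-line* is a set of $M$ users who agree outside coordinate $i$. It has diameter $1/N\le1/2$, so each advertiser's bids on it have diameter at most $1/2$.

For each $j\ne i$, partition the line into at most $K$ parts on which $b^j$ has diameter at most $\eta$, choosing the partition as a function of $b^j$. Call the parts of the common refinement *$i$-cells*. Each line has at most $K^k$ cells, and the $i$-cells do not depend on $T_i$.

Call an $i$-cell *bad* if more than a $2q$ fraction of its users satisfy $u_i\in T_i$. Given the other sets $T_j$, the number of such users in a cell of size $a$ is $\mathrm{Bin}(a,q)$. By Chebyshev's inequality the cell is bad with probability at most $1/(qa)$. So a line has, in expectation, at most $K^k/q$ users in bad cells. For a uniform user independent of $T$,

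$$\Pr[\text{its }i\text{-cell is bad}]\le\frac{K^k}{qM}=\frac1{kN}.\tag{1}$$

*The walk.* Draw $u^{(0)}$ uniformly from $U$. For $i=1,\dots,k$, draw $u^{(i)}$ uniformly from the $i$-cell of $u^{(i-1)}$. For fixed $T$, each step preserves the uniform distribution. So each $u^{(i)}$ is uniform and independent of $T$.

Advertiser $j$'s bid moves by at most $1/N$ in step $j$, and by at most $\eta$ in each other step. Its bids on $u^{(0)}$ and $u^{(k)}$ are therefore within $2/N$.

Let $L=L(u^{(k)})$. Split $L$ into at most $1+|L|/s$ sets of size at most $s$, and apply Lemma A.1 to each. Since $\mathbb E|L|=N\le s$,

$$\frac{\mathbb E[\mathrm{Welfare}]}n=\mathbb E\big[p_{u^{(k)}}(L)\big]\le\mathbb E\big[p_{u^{(0)}}(L)\big]+\frac4N.\tag{2}$$

Steps after the $i$th leave coordinate $i$ unchanged. So $i\in L$ exactly when coordinate $i$ of $u^{(i)}$ lies in $T_i$. Condition on $T$ and $u^{(0)},\dots,u^{(i-1)}$, which fixes $p^i_{u^{(0)}}$. The event $i\in L$ then has probability at most $2q$, unless the $i$-cell of $u^{(i-1)}$ is bad. By (1),

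$$\mathbb E\big[p_{u^{(0)}}(L)\big]\le\sum_{i=1}^k\Big(2q\,\mathbb E\big[p^i_{u^{(0)}}\big]+\frac1{kN}\Big)\le2q+\frac1N\le\frac3N,$$

where the last step uses $N^2\le k$. With (2), the expected welfare is at most $7n/N$. ∎

**Proof of Proposition 4.4.** Write $k=Q^3$ and $N=Q^2$. Let $U=[Q]^N$ with $d=\mathrm{Ham}/N$. Advertiser $(g,a)\in[N]\times[Q]$ has value $1$ for users with $u_g=a$, and $0$ for the others. Let $L(u)$ be the set of $N$ advertisers who value $u$. Allocating uniformly on $L(u)$ is total variation fair, so $\text{Fair-OPT}_k=n$.

Let $u,u'$ be independent uniform users, and let $f$ be any of the $km$ coordinates of the bid profile. Then $X_f=f(u)-f(u')$ has mean zero. It is a function of $2N$ independent variables, each of which changes it by at most $1/N$.

The bounded differences inequality [M89] states that a mean-zero function of independent variables with differences $c_j$ satisfies $\mathbb Ee^{\lambda X}\le\exp(\lambda^2\sum_jc_j^2/8)$. Hence $\mathbb Ee^{\pm\lambda X_f}\le e^{\lambda^2/(4N)}$, and

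$$\mathbb E\max_f|X_f|\le\min_{\lambda>0}\Big(\frac{\ln(2km)}\lambda+\frac\lambda{4N}\Big)=\sqrt{\frac{\ln(2km)}N}.$$

By independence, $\mathbb E[p_{u'}(L(u))]\le1/Q$. Lemma A.1 now gives $\mathbb E[p_u(L(u))]\le\big(1+\sqrt{\ln(2km)}\big)/Q$. ∎

**Proof of Proposition 4.5.** Take $k$ users at mutual distance $1$, and let advertiser $i$ have value $1$ for user $i$ only. Then $\text{Fair-OPT}_1=k$.

In an audited profile, each coordinate of each advertiser's bid ranges over an interval of length at most $1$. The midpoints of these intervals form a bid profile $b^\circ$ within $1/2$ of the profile at every user. Let $p^\circ$ be the allocation for $b^\circ$ with some fixed messages.

Apply fairness to two users at distance $1/2$, one receiving these submissions and the other receiving the submissions of user $i$. This gives $p_i^i\le(p^\circ)^i+1/2$. Summing over $i$ bounds the welfare by $1+k/2$. ∎

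### A.2 Proofs for Section 4.3

We state the properties of rationing for any capacity $C\ge2$, so that they also apply to Mechanism 2. We omit the user from the notation.

**Lemma A.2.**

(a) *If every request changes by at most $\delta$, then every $y^i$ changes by at most $2\delta$.*

(b) *We have $y^i\ge r^i(1-R^{-i}/2)$ and $y^i\ge r^i\big(1-(R^{-i}-1)_+\big)$.*

*Proof.* (a) Let $\tilde r$ be the new requests and $\tilde t$ their threshold. Since $(\tilde r^j-t-\delta)_+\le(r^j-t)_+$ for all $j$, we have $\tilde t\le t+\delta$. By symmetry $|\tilde t-t|\le\delta$, and the claim follows.

(b) If $t=0$ then $y^i=r^i$. If $t>0$ then $\sum_jy^j=C\ge2$, so $y^i\ge2-R^{-i}$. In both cases, because $r^i\le1$,

$$y^i\ge r^i\min\{1,(2-R^{-i})_+\}.$$

For $R\ge0$, the quantity $\min\{1,(2-R)_+\}$ is at least $1-R/2$ and at least $1-(R-1)_+$. ∎

**Proof of Lemma 4.6.** Fix a user, and abbreviate $v=v_u^i$, $x=x_u^i$ and $R=R_u^{-i}$. By Lemma A.2(b), the utility from this user is at least

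$$\frac{vx}{2\sigma}\Big(1-\frac R2\Big)-\frac{vx}{4\sigma}(1-R)-xZ_u^{-i}=\frac{vx}{4\sigma}-xZ_u^{-i}.$$

Sum over users. ∎

**Proof of Theorem 4.7.**

*Feasibility.* We have $\sum_ip_u^i\le(2+k\tau)/(2\sigma)$. If $\tau=0$, this is $1/\sigma\le1$. Otherwise $\sigma=\sqrt{2k}\ge2$, and it is $1/\sigma+1/2\le1$.

*Fairness.* Let $|S|\le s$. An advertiser contributes positively to $p_u(S)-p_{u'}(S)$ only if it lies in $S$ and has $y_u^i>\tau$. There are at most $\sigma$ such advertisers: at most $s=\sigma$ if $\tau=0$, and at most $2/\tau=\sigma$ otherwise. By Lemma A.2(a), each contributes at most $d(u,u')/\sigma$. Exchanging $u$ and $u'$ gives the other direction.

The welfare bounds all use the identity

$$\sum_i\text{utility}_i=\mathrm{Welfare}-\sum_uZ_u.\tag{3}$$

Let $x$ denote an optimal $1$-fair allocation for the realized values. Each $x^i$ passes the audit, and $\sum_ix_u^i\le1$.

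*Part 1.* Raising $z_u^i$ by one changes $i$'s utility by $R_u^{-i}-1$. So $R_u^{-i}\le1$ in equilibrium. If $i$ deviates to request $x^i$ with zero tolls, no user is rationed, and its utility is at least

$$\sum_ux_u^i\Big(\frac{v_u^i}{2\sigma}-Z_u\Big).$$

Its equilibrium utility is at least as large. Sum over $i$ and use (3).

*Part 2.* The same toll deviation shows that $\mu:=\mathbb ER_u^{-i}\le1$. The requests of different advertisers are independent, and $\min\{1,R_u^{-i}\}\ge1-\prod_{j\ne i}(1-r_u^j)$. Therefore

$$\mathbb E(R_u^{-i}-1)_+=\mu-\mathbb E\min\{1,R_u^{-i}\}\le\mu-1+e^{-\mu}\le\frac1e.$$

Let advertiser $i$ deviate to the request $\bar x^i=\mathbb E[x^i\mid v^i]$ with zero tolls. This passes the audit by convexity. Both $v^i$ and $\bar x^i$ are independent of the other advertisers' submissions. By Lemma A.2(b), the deviation has expected utility at least

$$\frac{1-1/e}{2\sigma}\sum_u\mathbb E[v_u^i\bar x_u^i]-\sum_u\mathbb E[\bar x_u^i]\,\mathbb E[Z_u].$$

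Now $\mathbb E[v_u^i\bar x_u^i]=\mathbb E[v_u^ix_u^i]$ and $\sum_i\mathbb E[\bar x_u^i]\le1$. Sum over $i$ and use (3).

*Part 3.* Apply the equilibrium condition to the fixed deviation of Lemma 4.6 for each advertiser. The expected utilities then sum to at least

$$\frac1{4\sigma}\text{Fair-OPT}_1-\sum_u\mathbb E[Z_u]-k\varepsilon,$$

and (3) gives the claim.

*Part 4, Bayes–Nash equilibria.* Choose $B$ larger than $\sum_uv_u^j$ for every advertiser $j$ and every vector in its support, and temporarily cap tolls at $B$. Treat each pair of an advertiser and a value vector as a player. A game with finitely many players, compact metric action sets and continuous payoffs has a mixed equilibrium [G52]. So the capped game has one.

Suppose that $\mathbb ER_u^{-i}>1$ in this equilibrium, for some $i$ and $u$. Then $z_u^i=B$ almost surely. Consider any $j\ne i$ and any request with $a=r_u^j>0$. Replacing $r^j$ by $(r^j-a)_+$ passes the audit and saves at least $aB$ in payments. By Lemma A.2(a), it lowers $j$'s allocation by at most $a$ at each user, so it loses less than $aB$ in value. Hence $r_u^j=0$ almost surely for all $j\ne i$, a contradiction.

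So $\mathbb ER_u^{-i}\le1$ for all $i$ and $u$. Each advertiser's expected utility is then nonincreasing in its own tolls, and removing the cap creates no profitable deviation.

*Part 4, pure equilibria.* Here $\tau=0$. Consider the linear program that maximizes $\frac1{2\sigma}\sum_{j,u}v_u^jr_u^j$ over audited requests, subject to $R_u^{-i}\le1$ for all $i$ and $u$. It is feasible and bounded. Let $r$ be optimal, and let $z_u^i\ge0$ be optimal multipliers for these last constraints. By duality, $r$ maximizes the Lagrangian

$$\sum_j\sum_ur_u^j\Big(\frac{v_u^j}{2\sigma}-Z_u^{-j}\Big)+\sum_uZ_u$$

over all audited requests. So each $r^j$ maximizes its own term.

Since $R_u^{-j}\le1$, no deviation by $j$ causes rationing. Its utility is therefore its term of the Lagrangian plus $\sum_uz_u^j(R_u^{-j}-1)$. This last sum is at most $0$ for any tolls, and it equals $0$ at $z^j$ by complementary slackness. Thus $(r,z)$ is a pure Nash equilibrium. ∎

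## B Proofs for Section 5

**Proof of Proposition 5.1.** Take $c$ users at mutual distance $1$ in every metric. Advertiser $j$ has value $1$ for user $j$ only, so $\text{Fair-OPT}=c$.

Given an audited profile, imagine a further user on whom each advertiser $j$ repeats its submission for user $j$. Let $p^\circ$ be the resulting allocation. The two-user profile consisting of this user and user $j$ passes the audit when their distance is $0$ in $d^j$ and $1$ in the other metrics. Fairness forces $p_j^j=(p^\circ)^j$. The welfare is therefore $\sum_j(p^\circ)^j\le1$. ∎

**Proof of Theorem 5.2.** At a user who is not rationed, $p_u^i=r_u^i/C$. The audit then gives the fairness constraints between any two such users.

The proofs of Parts 1, 2 and 4 of Theorem 4.7 use the metric only to describe each advertiser's own set of permitted requests. They therefore apply with separate metrics, with $2\sigma$ replaced by $C$ and $\tau=0$. This gives the existence and welfare claims.

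In a pure equilibrium $R_u^{-1}\le1$, so $\sum_ir_u^i\le2$ and no user is rationed.

In a Bayes–Nash equilibrium, $R_u^{-1}$ is a sum of independent variables in $[0,1]$ with total mean at most $1$. So $\mathbb Ee^{\lambda R_u^{-1}}\le\exp(e^\lambda-1)$ for all $\lambda\ge0$. Rationing at $u$ requires $R_u^{-1}>C-1$. Markov's inequality with $\lambda=\ln(C-1)$ bounds the probability of this event by $\big(\frac e{C-1}\big)^{C-1}$. ∎
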